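\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Existence and Uniqueness of the Nash Equilibrium\\ in the Carmona--Dayan{\i}kl{\i} Advertising Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the static mean field game of Carmona and Dayan{\i}kl{\i}, in which two companies advertise to a continuum of consumers. We give a short proof of their theorem that the game has a unique pure Nash Equilibrium (NE), for every advertising cost $c>0$ and every distribution of initial preferences. One identity shows that the advertising lead of a company decreases with its market share, and the intermediate value theorem does the rest. We then turn to their second theorem, which asserts that there is a unique pure Multi-Leader-Follower Nash Equilibrium (MLF-NE). Its existence part is false for small $c$. We prove that there is always exactly one local MLF-NE, and we give a necessary and sufficient condition for it to be an MLF-NE. With the parameter normalization of the original paper, the condition holds if $c\ge 1/10$ and fails if $c\le 1/100$.
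\end{abstract}

\noindent{\small\textbf{Keywords.} Mean field games; advertising; multi-leader-follower games.}

\noindent{\small\textbf{AMS subject classifications.} 91A16, 91A65, 91A80.}

\section{Problem Statement and Literature Review}

In this paper, we study the advertising model of Carmona and Dayan{\i}kl{\i} \cite{CD}. Two companies, the \emph{major players}, decide how much to advertise. Each consumer, a \emph{minor player}, divides their consumption between the two products in the light of the advertising, of their initial taste and of the average choice of the population. The population is treated as a mean field game in the sense of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}.

Two theorems are stated in \cite{CD}, both about pure strategies. Theorem~4.3 there says that the game among all the players has a unique Nash Equilibrium (NE). Theorem~4.6 says the same of the Multi-Leader-Follower Nash Equilibrium (MLF-NE), in which the companies anticipate the reaction of the consumers. Competing leaders have since been studied in other large population models, for instance by Liu and Dayan{\i}kl{\i} \cite{LD}, but we know of no later treatment of these two statements.

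Our main purpose is to simplify the proof of the first theorem. The original argument solves the game of the companies for a fixed market share. It then shows, in three cases, that the constraint on the consumers' controls is inactive, and it locates a root of the resulting scalar equation. Uniqueness comes from differentiating that equation, which contains two radicals. We observe that the companies' controls $x,y$ and the market share $m$ satisfy
\[
\frac{1+x}{1+y}=\frac{c+1-m}{c+m}.
\]
This puts their solution in a form whose monotonicity in $m$ can be read off. The consumers' constraint can then be left in place, and existence and uniqueness follow together, with no case distinction and no differentiation of the solution. The whole proof consists of Proposition~\ref{prop:system}, Lemma~\ref{lem:pair} and Theorem~\ref{thm:ne}. It also covers the parameters that \cite{CD} normalizes (Remark~\ref{rem:general}).

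The model, the best responses and the plan of fixing $m$ first are those of \cite{CD}, and our explicit solutions are theirs in another notation. Reducing a game to one monotone equation in an aggregate is a classical method; see Szidarovszky and Yakowitz \cite{SY} and Cornes and Hartley \cite{CH}. Light and Weintraub \cite{LW} obtain uniqueness of mean field equilibria from a response that decreases in the population state. Comparing two first order conditions to find the ratio of two efforts is familiar from contest theory; see Nti \cite{Nti}. Our proofs use no result from these works.

The second theorem cannot be proved as stated. When advertising is cheap, a company gains by leaving the proposed equilibrium and capturing the whole market (Example~\ref{ex:counter}). We prove the uniqueness part for all $c>0$ and determine exactly when the existence part holds (Theorem~\ref{thm:mlf}). That multi-leader-follower games can lack equilibria because the leaders' problems are nonconvex was pointed out by Pang and Fukushima \cite{PF}. Local equilibria of such games were studied by Hu and Ralph \cite{HR}.

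Section~\ref{sec:model} recalls the model and the equilibrium notions. Section~\ref{sec:main} contains the two theorems. Section~\ref{sec:compare} gives the counterexample and explicit ranges of $c$ in which the MLF-NE does or does not exist.

\section{Mean Field Game Formulation}\label{sec:model}

We write $x,y,m,Z$ for the quantities $u_1,u_2,\bar\mu,u_0^c$ of \cite{CD}. Except in Remark~\ref{rem:general}, we use the normalization under which the theorems of \cite{CD} are stated. Throughout, $\R_+=[0,\infty)$, $t^+=\max(t,0)$ and $\Pi(t)=\min(t^+,1)$.

\subsection{Minor Players}

The initial preference $Z$ of the representative consumer has an arbitrary law $\mu_0$ on $[0,1]$, with mean $a$. A control is a measurable function $u:[0,1]\to[0,1]$, and $u(Z)$ is the fraction of consumption that goes to Product~1. Given the market share $m\in[0,1]$ of Product~1 and the advertising levels $x,y\in\R_+$, the consumer minimizes
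\begin{multline}\label{eq:Jc}
J^c(u;m,x,y)=\E\Big[\tfrac12(u(Z)-Z)^2+\tfrac12(u(Z)-m)^2\\
-(\alpha+x)u(Z)-(\alpha+y)(1-u(Z))+\tfrac12\big(u(Z)^2+(1-u(Z))^2\big)\Big],
\end{multline}
where $\alpha\ge0$ is the common quality of the products.

\subsection{Major Players}

Company~1 chooses $x\in\R_+$ and Company~2 chooses $y\in\R_+$. For a constant $c>0$, their costs are
\begin{equation}\label{eq:J12}
\begin{aligned}
J^1(x;y,m)&=-x(1-m)+ym-\frac{1+x}{1+y}+\frac c2x^2,\\
J^2(y;x,m)&=-ym+x(1-m)-\frac{1+y}{1+x}+\frac c2y^2.
\end{aligned}
\end{equation}
The model is invariant under the exchange of the two products,
\begin{equation}\label{eq:sym}
(x,y,m,Z,u(Z))\longmapsto(y,x,1-m,1-Z,1-u(Z)).
\end{equation}

\subsection{Equilibrium Notions}

All strategies are pure, and controls that agree $\mu_0$-almost everywhere are identified. We call $(u,m)$ a \emph{consumer equilibrium} for $(x,y)$ if $u$ minimizes $J^c(\cdot\,;m,x,y)$ and $m=\E[u(Z)]$.

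\begin{definition}[Nash Equilibrium]\label{def:ne}
A tuple $(u,x,y,m)$ is an NE if $(u,m)$ is a consumer equilibrium for $(x,y)$, $x$ minimizes $J^1(\cdot\,;y,m)$ on $\R_+$, and $y$ minimizes $J^2(\cdot\,;x,m)$ on $\R_+$.
\end{definition}

Under the second notion, the consumers settle in a new equilibrium whenever a company deviates. Lemma~\ref{lem:M} will show that each $(x,y)$ has exactly one consumer equilibrium, whose market share is a function $M(x-y)$. The companies therefore face the costs
\[
K^1(x;y)=J^1\big(x;y,M(x-y)\big),\qquad K^2(y;x)=J^2\big(y;x,M(x-y)\big).
\]

\begin{definition}[Multi-Leader-Follower Nash Equilibrium]\label{def:mlf}
A pair $(x,y)$, together with its consumer equilibrium, is an MLF-NE if $x$ minimizes $K^1(\cdot\,;y)$ and $y$ minimizes $K^2(\cdot\,;x)$ on $\R_+$. It is a \emph{local} MLF-NE if both are local minimizers on $\R_+$.
\end{definition}

The NE and the MLF-NE are those of \cite[Definitions 3.2 and 3.3]{CD}, as made explicit at the start of Sections~4.1 and~4.2 there.

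\section{Main Theoretical Results}\label{sec:main}

\subsection{Nash Equilibrium}

We proceed in three steps:
\begin{enumerate}
\item write down the best responses;
\item solve the two equations of the companies in a visibly monotone form;
\item apply the intermediate value theorem to the equation of the consumers.
\end{enumerate}

\begin{proposition}\label{prop:system}
A pair $(u,m)$ is a consumer equilibrium for $(x,y)$ if and only if $u(Z)=\Pi\big((m+x-y+1+Z)/4\big)$ almost surely and
\begin{equation}\label{eq:cons}
m=\E\,\Pi\Big(\frac{m+x-y+1+Z}{4}\Big).
\end{equation}
The tuple $(u,x,y,m)$ is an NE if and only if, in addition,
\begin{equation}\label{eq:firms}
cx=1-m+\frac1{1+y},\qquad cy=m+\frac1{1+x}.
\end{equation}
\end{proposition}

\begin{proof}
Up to terms free of $u$, the integrand of \eqref{eq:Jc} is $2\big(u(Z)-(m+x-y+1+Z)/4\big)^2$. Its unique minimizer in $[0,1]$ is the stated projection. Each cost in \eqref{eq:J12} is a strictly convex quadratic in the company's own control. Its vertex is given by \eqref{eq:firms} and is positive.
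\end{proof}

For $k,A,B>0$, let
\begin{equation}\label{eq:R}
R_k(A,B)=\frac{A+\sqrt{A^2+4kA/B}}{2k},
\end{equation}
the only positive root of $kX^2-AX=A/B$. This function is continuous, increasing in $A$ and decreasing in $B$.

\begin{lemma}\label{lem:pair}
Let $k>0$ and $p,q\ge0$, and put $A=k+p$, $B=k+q$. The system
\[
kx=p+\frac1{1+y},\qquad ky=q+\frac1{1+x}
\]
has exactly one solution in $\R_+^2$, namely $1+x=R_k(A,B)$, $1+y=R_k(B,A)$.
\end{lemma}

\begin{proof}
In the unknowns $X=1+x>0$ and $Y=1+y>0$, the system reads
\begin{equation}\label{eq:key}
AY=kXY-1=BX.
\end{equation}
This is equivalent to $Y=BX/A$ and $kX^2-AX=A/B$. So there is exactly one solution with $X,Y>0$. It has $X=R_k(A,B)>A/k\ge1$ and, by symmetry, $Y=R_k(B,A)>1$.
\end{proof}

\begin{theorem}[{Theorem 4.3 of \cite{CD}}]\label{thm:ne}
For every $c>0$ and every $\mu_0$, the game has exactly one NE.
\end{theorem}

\begin{proof}
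By Lemma~\ref{lem:pair}, for each $m\in[0,1]$ the system \eqref{eq:firms} has exactly one solution, and
\[
x-y=D(m):=R_c(c+1-m,\,c+m)-R_c(c+m,\,c+1-m)
\]
is continuous and decreasing in $m$. By Proposition~\ref{prop:system}, the equilibria correspond one-to-one to the zeros in $[0,1]$ of the continuous function
\[
F(m)=m-\E\,\Pi\Big(\frac{m+D(m)+1+Z}{4}\Big).
\]
Since $0\le\Pi\le1$, we have $F(0)\le0\le F(1)$. Since $D$ decreases and $\Pi$ is nondecreasing and $1$-Lipschitz, we have $F(m')-F(m)\ge\frac34(m'-m)$ for $m<m'$. Hence $F$ has exactly one zero.
\end{proof}

\begin{remark}
The inactivity of the consumers' constraint was not needed, but it is now immediate. If $D(m)\ge1$ at the equilibrium, then \eqref{eq:cons} gives $m\ge\frac12$, so $D(m)\le D(\frac12)=0$, a contradiction. By symmetry, $|x-y|<1$. Thus $\Pi$ can be dropped from \eqref{eq:cons}, and $m=(1+a+x-y)/3$. Together with \eqref{eq:R}, this recovers Proposition~4.1 and Lemma~4.2 of \cite{CD}.
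\end{remark}

\begin{remark}\label{rem:general}
Before normalization, the model of \cite[Section 2]{CD} has more parameters. The first two terms of \eqref{eq:Jc} carry weights $\beta,\eta>0$, and the integrand has a further term $-\gamma u(Z)(1-u(Z))$ with $\gamma\in[0,1]$. In \eqref{eq:J12}, the products $x(1-m)$ and $ym$ carry weights $\rho_1,\rho_2>0$, and $1+x$, $1+y$ are replaced by $\epsilon+x$, $\epsilon+y$ with $\epsilon>0$.

Theorem~\ref{thm:ne} holds for all these values, with the same proof. Lemma~\ref{lem:pair} applies to $(x/\epsilon,y/\epsilon)$ with $k=c\epsilon^2$, $p=\epsilon\rho_1(1-m)$ and $q=\epsilon\rho_2m$, so $x-y$ is again continuous and decreasing in $m$. The consumer's best response is
\[
\Pi\Big(\frac{\eta m+x-y+1+\gamma+\beta Z}{\beta+\eta+2+2\gamma}\Big),
\]
and the constant $\frac34$ becomes $1-\eta/(\beta+\eta+2+2\gamma)>0$.
\end{remark}

\subsection{Multi-Leader-Follower Nash Equilibrium}

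Here the steps are the following:
\begin{enumerate}
\item estimate the consumers' response $M$, also where their constraint binds;
\item show that there is exactly one local MLF-NE, given again by Lemma~\ref{lem:pair};
\item decide when it withstands large deviations.
\end{enumerate}
We use the notation
\[
L(d)=\frac{1+a+d}{3},\qquad b=\frac{1-a}{3}\in\Big[0,\frac13\Big],\qquad k=c+\frac23,\qquad X=1+x,\qquad Y=1+y.
\]

\begin{lemma}\label{lem:M}
For each value $d\in\R$ of $x-y$, equation \eqref{eq:cons} has exactly one solution $m=M(d)$ in $[0,1]$. Moreover:
\begin{itemize}
\item[(i)] $M$ is $\frac13$-Lipschitz;
\item[(ii)] $M(d)\ge L(d)$ for $d\le1$, with equality if $|d|\le1$;
\item[(iii)] $1-M(d)\le b\,(2-d)^+$ for $d\ge1$. In particular, $M(d)=1$ for $d\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:cons} lies in $[0,1]$ and is $\frac14$-Lipschitz in each of $m$ and $d$. So it has a unique fixed point, and $4|M(d)-M(d')|\le|M(d)-M(d')|+|d-d'|$, which is (i).

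Let $w=(M(d)+d+1+Z)/4$. If $d\le1$, then $w\le1$, so $\Pi(w)\ge w$, with equality if also $d\ge-1$. Taking expectations gives (ii).

If $d\ge1$, then $w\ge0$, so $1-\Pi(w)=(1-w)^+$. Also $2-d-Z\le(2-d)^+(1-Z)$. Hence $n=1-M(d)$ satisfies
\[
4n=\E\,(n+2-d-Z)^+\le n+(2-d)^+(1-a),
\]
which is (iii).
\end{proof}

If $M$ is replaced by $L$, the cost to Company~1 of playing $v$ against $y$ becomes
\begin{equation}\label{eq:Q}
Q(v):=J^1\big(v;y,L(v-y)\big)=\frac k2v^2-\Big(\frac{2-a}3+\frac1Y\Big)v+y-\frac1Y-\frac{y(y+2-a)}3.
\end{equation}
This is a strictly convex quadratic with positive vertex. Both companies are at their vertices exactly when
\begin{equation}\label{eq:mlf}
kx=\frac{2-a}3+\frac1Y,\qquad ky=\frac{1+a}3+\frac1X.
\end{equation}
By Lemma~\ref{lem:pair}, this system has exactly one solution in $\R_+^2$. It is the pair displayed in \cite[Proposition 4.4]{CD}. Thus the game with the affine response $L$ has a unique equilibrium for every $c>0$. The rest of this section deals with the difference between $L$ and the true response $M$.

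\begin{proposition}\label{prop:local}
For every $c>0$ and every $\mu_0$, the solution $(x,y)\in\R_+^2$ of \eqref{eq:mlf} is a local MLF-NE, and there is no other. It satisfies
\begin{equation}\label{eq:bounds}
\frac{3-a}{3k}<x<2,\qquad \frac{2+a}{3k}<y<2,\qquad |x-y|<\frac34.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Bounds.} The numbers $A,B$ of Lemma~\ref{lem:pair} lie in $[k+\frac13,k+\frac23]$, and $k>\frac23$. Hence $A,B<2k$ and $\frac34<A/B<\frac43$. Now \eqref{eq:R} gives $X,Y<1+\sqrt3<3$, and then \eqref{eq:mlf} gives the lower bounds. By \eqref{eq:key} we have $X/Y=A/B$, so $|X-Y|<\frac14\max(X,Y)<\frac34$.

\textbf{Pairs with $|x-y|<1$.} In this region $M=L$. So such a pair is a local MLF-NE if and only if it solves \eqref{eq:mlf}.

\textbf{Pairs with $|x-y|\ge1$.} By \eqref{eq:sym}, it is enough to exclude a local MLF-NE with $d=x-y\ge1$. Suppose there is one, and let $m=M(d)$. By Lemma~\ref{lem:M}(i), the quotient $(M(d)-M(d-h))/h$ tends to some $s\le\frac13$ along a sequence $h\downarrow0$. For small $h$, Company~1 does not gain by playing $x-h$, and Company~2 does not gain by playing $y+h$. Both moves lead to the share $M(d-h)$. Dividing the changes in cost by $h$ and passing to the limit, we get
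\begin{equation}\label{eq:onesided}
cx+(x+y)s\le1-m+\frac1Y,\qquad cy+(x+y)s\ge m+\frac1X.
\end{equation}
Subtracting gives
\[
cd+2m-1\le\frac1Y-\frac1X=\frac d{XY}<1.
\]
So $m<1$, and Lemma~\ref{lem:M}(iii) yields $d<2$ and $m\ge(1+d)/3$. Then $2m-1\ge d/3$, and the last display gives $c+\frac13\le1/(XY)$. Consequently $(c+\frac13)y<1/X$ and, as $X\ge2$, also $y<1$. We insert $s\le\frac13$, $x+y=2y+d$ and $m\ge(1+d)/3$ in the second inequality of \eqref{eq:onesided} and reach the contradiction
\[
\frac13+\frac1X\le\Big(c+\frac13\Big)y+\frac y3<\frac1X+\frac13.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mlf}
Let $c>0$ and $\mu_0$ be arbitrary, let $(x,y)\in\R_+^2$ solve \eqref{eq:mlf}, and put
\[
H(x,y,a)=c\,(1+y)^2\big[(3c+2)x^2+2y(y+2-a)\big].
\]
If
\begin{equation}\label{eq:criterion}
H(x,y,a)\ge3\quad\text{and}\quad H(y,x,1-a)\ge3,
\end{equation}
then $(x,y)$ is the unique MLF-NE. Otherwise there is no MLF-NE.
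\end{theorem}

\begin{proof}
By Proposition~\ref{prop:local}, $(x,y)$ is the only candidate. By \eqref{eq:sym}, it suffices to show that $x$ minimizes $K(v):=K^1(v;y)$ on $\R_+$ if and only if $H(x,y,a)\ge3$. We have
\[
K(v)=S(v)-(v+y)\big(1-M(v-y)\big),\qquad\text{where}\quad S(v)=y-\frac{1+v}Y+\frac c2v^2
\]
is the cost of Company~1 when it holds the whole market. Also $K(x)=Q(x)$ and $Q(v)=Q(x)+\frac k2(v-x)^2$.

\textbf{Deviations $v\le y+1$.} Lemma~\ref{lem:M}(ii) gives $K(v)\ge Q(v)\ge Q(x)$.

\textbf{Deviations $v=y+1+h$ with $0\le h\le1$.} We use Lemma~\ref{lem:M}(iii), the convexity of $S$, and the equality $Q(Y)=S(Y)-b(2y+1)$:
\[
K(v)\ge S(Y+h)-b(2y+1+h)(1-h)\ge Q(Y)+h\Big(cY+2by-\frac1Y\Big).
\]
The right side is affine in $h$ and is at least $Q(x)$ at $h=0$. To treat $h=1$, note that \eqref{eq:mlf} gives
\[
Q(Y)-Q(x)=\frac k2\big(1-(x-y)\big)^2\ge\frac k2-k(x-y)=\frac k2+\frac13-2b+\frac1X-\frac1Y.
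\]
Since $3b\le1$ and $ky>\frac23$, we also have $cY+2by\ge c+3bky\ge c+2b$. So at $h=1$ the affine bound exceeds $Q(x)$ by at least
\[
\frac k2+c+\frac13+\frac1X-\frac2Y>\frac{3k}2-\frac2Y>0,
\]
where we used $X<3$ and $kY=k+ky>\frac43$. Hence none of these deviations is profitable.

\textbf{Capturing the market.} We have $K\le S$ on $\R_+$, with equality for $v\ge y+2$. In view of the two previous steps, $x$ minimizes $K$ if and only if $\min_{\R_+}S\ge Q(x)$. Now
\[
\min_{\R_+}S=y-\frac1Y-\frac1{2cY^2},\qquad Q(x)=y-\frac1Y-\frac{y(y+2-a)}3-\frac k2x^2,
\]
so this condition is $H(x,y,a)\ge3$.
\end{proof}

\section{Comparison of the Two Equilibrium Notions}\label{sec:compare}

The NE exists at every cost of advertising, whereas the MLF-NE does not. We begin with a counterexample to \cite[Theorem 4.6]{CD} that can be checked by hand.

\begin{example}\label{ex:counter}
Take $c=5/168$ and any $\mu_0$ with mean $a=\frac12$. Then $k=39/56$, and \eqref{eq:mlf} is solved by $x=y=\frac43$, with market share $\frac12$. If Company~1 plays $13$ instead, every consumer buys only Product~1, and
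\[
K^1\big(13;\tfrac43\big)=\frac43-6+\frac{845}{336}=-\frac{241}{112}<-1+\frac5{189}=K^1\big(\tfrac43;\tfrac43\big).
\]
The only local MLF-NE is therefore not an MLF-NE, and none exists.
\end{example}

The proof of \cite[Proposition 4.4]{CD} misses this deviation because its convexity check holds fixed the masses $p_1,p_2$ of the consumers whose constraint binds. These masses depend on the advertising levels, and $K^1(\cdot\,;y)$ need not be convex.

\begin{proposition}\label{prop:ranges}
For every $\mu_0$, there is no MLF-NE if $0<c\le1/100$, and there is exactly one if $c\ge1/10$.
\end{proposition}

\begin{proof}
The upper bounds in \eqref{eq:bounds} give $H(x,y,a)<108\,c(c+2)$, which is less than $3$ when $c\le1/100$.

Now let $c\ge1/10$ and $t=1/(3c+2)$, so that $0<t\le10/23$ and $3ct=1-2t$. By \eqref{eq:bounds}, $x>(3-a)t$ and $y>(2+a)t$. Therefore
\begin{align*}
3H(x,y,a)&>(1-2t)\big(1+(2+a)t\big)^2\big[17-6a-a^2+2(2+a)^2t\big]\\
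&\ge(1-2t)\big(1+(2+a)t\big)^2\big[17-7a+8(1+a)t\big]=:P(a,t).
\end{align*}
On the rectangle $[0,1]\times[0,\frac{10}{23}]$, the function $P$ is a product of four positive factors, each affine in each variable separately. So $\log P$ is concave in each variable, and the minimum of $P$ is attained at a corner. The four corner values are
\[
17,\qquad 10,\qquad \frac{3\cdot43^2\cdot471}{23^4}=\frac{2612637}{279841},\qquad \frac{3\cdot53^2\cdot390}{23^4}=\frac{3286530}{279841},
\]
and all exceed $9$. Thus $H(x,y,a)>3$, and by \eqref{eq:sym} also $H(y,x,1-a)>3$. Both claims now follow from Theorem~\ref{thm:mlf}.
\end{proof}

The market shares under the two notions are compared in \cite[Section 6]{CD} for $c=0.01$, $0.1$ and $1$. By Proposition~\ref{prop:ranges}, the solution of \eqref{eq:mlf} is an MLF-NE for the last two values. For $c=0.01$ it is only a local one.

\section{Conclusion}

The identity \eqref{eq:key} reduces the existence and uniqueness of the NE, for every $c>0$ and every $\mu_0$, to the fact that a continuous, strictly increasing function with $F(0)\le0\le F(1)$ has one zero. The same identity yields the only candidate for an MLF-NE. This candidate is always a local equilibrium, and it is a global one exactly when \eqref{eq:criterion} holds. That condition depends on $\mu_0$ only through its mean. We have not studied mixed strategies of the companies in the range where it fails.

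\begin{thebibliography}{99}

\bibitem{CD} R. Carmona and G. Dayan{\i}kl{\i}, \emph{Mean field game model for an advertising competition in a duopoly}, International Game Theory Review, 23 (2021), 2150024. Numbering refers to arXiv:2201.05182.

\bibitem{CH} R. Cornes and R. Hartley, \emph{The geometry of aggregative games}, Economics Discussion Paper EDP-0514, University of Manchester, 2005.

\bibitem{HR} X. Hu and D. Ralph, \emph{Using EPECs to model bilevel games in restructured electricity markets with locational prices}, Operations Research, 55 (2007), pp.~809--827.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Communications in Information and Systems, 6 (2006), pp.~221--252.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Japanese Journal of Mathematics, 2 (2007), pp.~229--260.

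\bibitem{LW} B. Light and G. Y. Weintraub, \emph{Mean field equilibrium: uniqueness, existence, and comparative statics}, arXiv:1903.02273.

\bibitem{LD} H. Liu and G. Dayan{\i}kl{\i}, \emph{Regulation of rumor propagation via (multi-leader) Stackelberg graphon games}, arXiv:2604.25258, 2026.

\bibitem{Nti} K. O. Nti, \emph{Rent-seeking with asymmetric valuations}, Public Choice, 98 (1999), pp.~415--430.

\bibitem{PF} J.-S. Pang and M. Fukushima, \emph{Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games}, Computational Management Science, 2 (2005), pp.~21--56.

\bibitem{SY} F. Szidarovszky and S. Yakowitz, \emph{A new proof of the existence and uniqueness of the Cournot equilibrium}, International Economic Review, 18 (1977), pp.~787--789.

\end{thebibliography}

\end{document}
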